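# Least cores in energy community games via truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy community run by an aggregator can be described as a cooperative game in which the aggregator has veto power. Bigi, Fioriti, Frangioni, Passacantando and Poli gave a formula for the least core value of this game when it is balanced, and used linear programming duality to determine when the formula remains valid otherwise. Both results are derived here from one observation: an allocation stays in the strong $\varepsilon$-core when the share of each user is capped at $\max\{\varepsilon,0\}$ and the surplus goes to the aggregator. The balanced case then reduces to a substitution and the unbalanced case to a single chain of inequalities, with no use of duality. The same observation yields a max-min expression for the least core value of every unbalanced game of this kind.

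## 1. Introduction

The members of an *energy community* exchange locally produced energy through an *aggregator*, and they have to agree on how to divide the resulting gain. Bigi et al. (2025) describe this situation by a coalitional game, the *Energy Sharing Game* (ESG). No exchange takes place without the aggregator, who is therefore a veto player. The most stable divisions form the *least core* (Maschler et al., 1979), and the margin that they guarantee to all coalitions is the *least core value* $\varepsilon^*$. This value is also the starting point of the allocation rule of Fioriti et al. (2025).

The main result of Bigi et al. (2025) is an explicit formula for $\varepsilon^*$. Their Theorem 5 establishes it, together with a description of the nonempty strong $\varepsilon$-cores and some estimates, when the core is nonempty. Their Theorem 6 identifies the games with empty core for which it still holds. The first theorem is proved by two separate computations, one for necessity and one for sufficiency. The second needs a dual linear program with a variable for each proper coalition, an explicit dual solution, a check of its feasibility, and an analysis of the complementary slackness conditions.

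This paper obtains both theorems in full from a single *truncation* of the users' shares. For $\varepsilon\ge0$, truncation sends the whole strong $\varepsilon$-core to one point, so that only this point has to be tested. For $\varepsilon<0$, it makes all the users' shares non-positive, after which one chain of inequalities replaces the duality argument. The saving is modest in the balanced case, whose original proof is already short and elementary, and considerably larger in the unbalanced one.

Several ingredients come from earlier work. For $\varepsilon=0$, moving payoff to the veto player is a familiar device, and the resulting test for balancedness appears in Arin and Feltkamp (1997). Their algorithm for the nucleolus also relies on ratios of the type that occurs in the formula. Describing the core by bounds on the shares of the non-veto players is standard for veto games and auctions (see, e.g., Bahel, 2016; Ausubel and Milgrom, 2002). System (3) below and the two candidate allocations are taken from Bigi et al. (2025), and the estimates are read off the formula essentially as they do. The contribution here is a truncation that works for both signs of $\varepsilon$, and the proofs built on it. None of the cited results is assumed.

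Section 2 fixes the notation, and Section 3 recalls the game and writes its strong $\varepsilon$-cores in terms of the users alone. Section 4 introduces the truncation and applies it first to balanced and then to unbalanced games.

## 2. Preliminaries

A game $(N,v)$ consists of a finite set $N$ of at least two players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Let $\mathcal P$ be the family of all subsets of $N$ other than $\emptyset$ and $N$. For any vector $x$, write $x(S)=\sum_{i\in S}x_i$. The *strong $\varepsilon$-core* (Shapley and Shubik, 1966) is
$$
C_\varepsilon(N,v)=\{x\in\mathbb R^N:\ x(N)=v(N),\ \ x(S)\ge v(S)+\varepsilon\ \ \forall\, S\in\mathcal P\}.
$$
These sets shrink as $\varepsilon$ grows. The *least core value* is
$$
\varepsilon^*=\max\{\varepsilon:\ C_\varepsilon(N,v)\neq\emptyset\},
$$
where the maximum is attained because it is the value of a feasible and bounded linear program.

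The game is *balanced* if its *core* $C(N,v)=C_0(N,v)$ is nonempty, that is, if $\varepsilon^*\ge0$. It is *monotonic* if $v(S)\le v(S')$ whenever $S\subseteq S'$.

## 3. The Energy Sharing Game

Let $N=U\cup\{a\}$, where $U$ is a set of $n\ge2$ *users* and $a$ is the aggregator. User $i$ selects a point $(z_i,y_i)$ in a compact set $D_i$ and earns $f_i(z_i,y_i)$, with $f_i$ continuous. Here $z_i$ collects the internal decisions, while $y_i=(y_i^+,y_i^-)\ge0$ collects the energy sent to and received from the community. Some point of $D_i$ has $y_i=0$, and $b_i$ denotes the maximum of $f_i$ over such points. Joining the community costs a fee $c_i\ge0$. Shared energy is rewarded through a continuous function $f_a\ge0$ with $f_a(0)=0$.

Call a coalition $S$ *active* if it contains $a$ and at least two users. Its worth is then
$$
v(S)=\max\Big\{\sum_i\big[f_i(z_i,y_i)-b_i-c_i\big]+f_a\Big(\sum_i y_i^+\Big):\ (z_i,y_i)\in D_i,\ \ \sum_i y_i^+=\sum_i y_i^-\Big\},
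$$
where $i$ ranges over $S\cap U$. All other coalitions are worth zero. The subscript $0$ will mark the quantities of the same game without fees, so that
$$
v(S)=v_0(S)-c(S\cap U)\ \text{ if $S$ is active},\qquad v(S)=v_0(S)=0\ \text{ otherwise}. \tag{1}
$$

A *group* is a nonempty set $T\subseteq U$, and its marginal contribution is
$$
M(T)=v(N)-v(N\setminus T).
$$
The family $\mathcal P$ consists of the groups and their complements, and the complements form $\mathcal P^a=\{S\in\mathcal P: a\in S\}$. The formula under study is
$$
\hat\varepsilon=\min_{S\in\mathcal P^a}\frac{v(N)-v(S)}{|N|-|S\cap U|}=\min_{T}\frac{M(T)}{|T|+1}, \tag{2}
$$
where $T=N\setminus S$ ranges over the groups.

An allocation with $x(N)=v(N)$ will be identified with its restriction to $U$, the aggregator receiving the remainder. Since $v(T)=0$ and $x(N\setminus T)=v(N)-x(T)$, it belongs to $C_\varepsilon(N,v)$ if and only if
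$$
\varepsilon\ \le\ x(T)\ \le\ M(T)-\varepsilon\qquad\text{for every group } T. \tag{3}
$$
The left inequality is the constraint of $T$, and the right one is the constraint of $N\setminus T$.

## 4. The least core via truncation

The following lemma shows that no user ever needs more than $\max\{\varepsilon,0\}$.

**Lemma 1.** *Let $\varepsilon\in\mathbb R$. If $x\in\mathbb R^U$ solves (3), then so does its truncation $x'$, given by*
$$
x_i'=\min\big\{x_i,\ \max\{\varepsilon,0\}\big\}.
$$
*Moreover, $x'=(\varepsilon,\dots,\varepsilon)$ if $\varepsilon\ge0$, and $x'\le0$ if $\varepsilon<0$.*

*Proof.* The right inequalities persist because $x'\le x$. If $\varepsilon\ge0$, then $x_i\ge\varepsilon$ gives $x'_i=\varepsilon$ for all $i$, so $x'(T)=\varepsilon|T|\ge\varepsilon$. If $\varepsilon<0$, then $x'(T)=x(\{i\in T:x_i<0\})\ge\varepsilon$, as this set is either a group or empty. ∎

### 4.1. The least core in the balanced case

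The next statement is Theorem 5 of Bigi et al. (2025), with an explicit margin in part c). It involves the largest fee $\bar c=\max_{i\in U}c_i$ and the smallest marginal contribution of a user,
$$
\mu=\min_{i\in U}M(\{i\})=v(N)-\max\{v(S):\ S\in\mathcal P^a,\ |S|=|N|-1\}.
$$

**Theorem 1.**

*a) Given $\varepsilon\ge0$, these three conditions are equivalent:*

- *(i) $C_\varepsilon(N,v)\ne\emptyset$;*
- *(ii) $(\varepsilon,\dots,\varepsilon,v(N)-n\varepsilon)\in C_\varepsilon(N,v)$, the last entry being the aggregator's share;*
- *(iii) $\varepsilon\le\hat\varepsilon$.*

*b) A balanced ESG has $\varepsilon^*=\hat\varepsilon$.*

*c) A balanced ESG has $\varepsilon_0^*-\frac{n}{n+1}\,\bar c\le\varepsilon^*\le\varepsilon_0^*$. In particular, $\varepsilon_0^*-\bar c<\varepsilon^*$ as soon as some fee is positive.*

*d) A monotonic ESG is balanced and has $\varepsilon^*\ge\mu/|N|$.*

*e) A balanced ESG has $\varepsilon^*\le\min\{\varepsilon_0^*,\ v(N)/|N|,\ \mu/2\}$.*

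*Proof.* a) Lemma 1 gives (i) ⇔ (ii). Substituting $x(T)=\varepsilon|T|$ in (3) gives (ii) ⇔ (iii).

b) Since $\varepsilon^*\ge0$, this is immediate from a).

c) By (1), the difference $M_0(T)-M(T)$ equals $c(T)$ if $|T|\ne n-1$, and $c(U)$ if $|T|=n-1$. Thus $\hat\varepsilon_0\ge\hat\varepsilon\ge0$, and a) and b) applied to $v_0$ give $\varepsilon_0^*=\hat\varepsilon_0\ge\varepsilon^*$.

For the lower bound, note that $v(N)=M(U)\ge0$. Hence the ratio $v(N)/n$ of a group of size $n-1$ in (2) is at least the ratio $v(N)/(n+1)$ of $U$. The minimum in (2) is therefore attained at some $T$ with $|T|\ne n-1$, and
$$
\varepsilon_0^*\le\frac{M_0(T)}{|T|+1}=\varepsilon^*+\frac{c(T)}{|T|+1}\le\varepsilon^*+\frac{n}{n+1}\,\bar c .
$$

d) Monotonicity gives $M(T)\ge\mu\ge0$ for every group. Hence $\hat\varepsilon\ge\mu/|N|\ge0$, and a) and b) apply.

e) The first bound is in c). The others follow from b) by taking $T=U$ and $T=\{i\}$ in (2). ∎

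Notice that the strict inequality in c) does require a positive fee, which is the setting in which it was originally stated: if $\bar c=0$, then $\varepsilon^*=\varepsilon_0^*$.

**Remark 1.** The game without fees is monotonic. Indeed, the stand-alone optima with $y_i=0$ are feasible for any active coalition, so $v_0\ge0$. Adding a user at its stand-alone optimum to an active coalition preserves both feasibility and the objective value. Therefore a), b), d) and e) hold for $v_0$ with no further hypothesis, which is Theorem 2 of Bigi et al. (2025).

### 4.2. The least core in the unbalanced case

When the core is empty, $\varepsilon^*$ is negative, and so is $\hat\varepsilon$ by Theorem 1 a) with $\varepsilon=0$. The next statement contains Theorem 6 of Bigi et al. (2025).

**Theorem 2.** *Let $C(N,v)=\emptyset$, and let $\hat S\in\mathcal P^a$ be any coalition attaining the minimum in (2). Then $\varepsilon^*\le\hat\varepsilon$. Equality holds if and only if $\hat S=N\setminus\{k\}$ for a user $k$ such that every $S\in\mathcal P^a$ satisfies*
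$$
v(N)\ \ge\ \begin{cases} v(S)+\hat\varepsilon & \text{if } k\in S,\\ v(S)+2\hat\varepsilon & \text{if } k\notin S.\end{cases} \tag{4}
$$

*Proof.* Let $e_k\in\mathbb R^U$ be the $k$-th unit vector. For $\varepsilon=\hat\varepsilon$, the vector $\hat\varepsilon e_k$ satisfies the left inequalities in (3), while the right ones are exactly (4) with $S=N\setminus T$. Hence (4) implies $\varepsilon^*\ge\hat\varepsilon$.

It remains to show that $\varepsilon^*\ge\hat\varepsilon$ forces both equality and the stated condition. Put $T=N\setminus\hat S$, so that $M(T)=(|T|+1)\hat\varepsilon\le(|T|+1)\varepsilon^*$. By Lemma 1, system (3) with $\varepsilon=\varepsilon^*<0$ has a solution $x\le0$. Then
$$
\varepsilon^*\ \le\ x(U)\ \le\ x(T)\ \le\ M(T)-\varepsilon^*\ \le\ |T|\,\varepsilon^*\ \le\ \varepsilon^*,
$$
so all five inequalities are equalities. The fifth gives $T=\{k\}$ for some $k$, and the fourth gives $\varepsilon^*=\hat\varepsilon$. Since $x\le0$, the first two give $x=\hat\varepsilon e_k$. This vector solves (3), so (4) holds. ∎

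Notice that $x$ can be chosen independently of $\hat S$, and that it determines $k$. Thus the minimizer in (2) is unique when $\varepsilon^*=\hat\varepsilon<0$, which is Corollary 2 of Bigi et al. (2025).

Truncation also shows what replaces (2) when the condition of Theorem 2 fails: the cardinality of a group gives way to a weight.

**Proposition 1.** *Let $C(N,v)=\emptyset$ and $\Delta=\{w\in\mathbb R^U:\ w\ge0,\ w(U)\le1\}$. Then*
$$
\varepsilon^*=\max_{w\in\Delta}\ \min_T\ \frac{M(T)}{w(T)+1}. \tag{5}
$$

*Proof.* The maximum exists by compactness. Both sides of (5) are negative, the right one because $\hat\varepsilon<0$ gives $M(T)<0$ for some group. Fix any $\varepsilon<0$. The vectors $x\le0$ satisfying the left inequalities in (3) are exactly the vectors $\varepsilon w$ with $w\in\Delta$. For them, the right inequalities read $\varepsilon\le M(T)/(w(T)+1)$. By Lemma 1, $C_\varepsilon(N,v)$ is therefore nonempty if and only if $\varepsilon$ does not exceed the right-hand side of (5). ∎

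Formula (5) is an optimization problem rather than a closed form, but only the groups with $M(T)<0$ affect it. When they are few it can be solved by hand, as the next example illustrates.

**Example 1.** Take the data of Example 7 in Bigi et al. (2025). Producers $1,2,3$ can supply $7,8,10$ units, consumers $4,5,6$ can absorb $5,8,10$ units, and the fees are $c=(1,4,5,3,4,1)$. An active coalition is worth the smaller of its total supply and total demand, minus its fees.

Then $v(N)=5$, and enumeration shows that only $\{a,1,2,4,6\}$ and $\{a,1,3,5,6\}$ are worth more, namely $6$. So the groups with negative contribution are $\{3,5\}$ and $\{2,4\}$, both with $M(T)=-1$, and $\hat\varepsilon=-1/3$. Neither group is a singleton, hence $\varepsilon^*<\hat\varepsilon$ by Theorem 2. As the two groups are disjoint, the best choice in (5) gives weight $1/2$ to each. This yields $\varepsilon^*=-2/3$, the value reported there.

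## 5. Conclusions

The formula for the least core value of ESG and the exact range of its validity both follow from capping the users' shares at $\max\{\varepsilon,0\}$. Lemma 1, parts a) and b) of Theorem 1, Theorem 2 and Proposition 1 use only the fact that coalitions without the aggregator are worth zero. They therefore hold for every game with a veto player, whatever model of the community produces the worth of the other coalitions.

## References

Arin, J., Feltkamp, V. (1997). The nucleolus and kernel of veto-rich transferable utility games. *International Journal of Game Theory*, 26(1), 61–73.

Ausubel, L. M., Milgrom, P. R. (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), Article 1.

Bahel, E. (2016). On the core and bargaining set of a veto game. *International Journal of Game Theory*, 45, 543–566.

Bigi, G., Fioriti, D., Frangioni, A., Passacantando, M., Poli, D. (2025). Least cores in energy community games. arXiv:2511.05291.

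Fioriti, D., Bigi, G., Frangioni, A., Passacantando, M., Poli, D. (2025). Fair Least Core: efficient, stable and unique game-theoretic reward allocation in energy communities by row-generation. *IEEE Transactions on Energy Markets, Policy and Regulation*, 3(2), 170–181.

Maschler, M., Peleg, B., Shapley, L. S. (1979). Geometric properties of the kernel, nucleolus, and related solution concepts. *Mathematics of Operations Research*, 4(4), 303–338.

Shapley, L. S., Shubik, M. (1966). Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica*, 34(4), 805–827.
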